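# How Often Must a Symbolic Reward Machine Be Relearned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm LSRM-FT of Krug and Neider infers a Symbolic Reward Machine (SRM) during reinforcement learning. It keeps only the episodes that its hypothesis mispredicts, and each such counterexample costs an SMT inference and a restart of Q-learning. We determine how often this happens.

Let the rewards come from an SRM over $\mathbb R^d$ with $n\ge 8$ states and a fixed number $f\ge3$ of box templates per state. Let the maximal episode length lie between $11n(d+f)$ and the number $T$ of episodes, and let all episode distributions be bounded by a constant multiple of one distribution. Then the worst-case expected number of counterexamples is $\Theta(\min\{T,\sqrt{nd\,T\log T}\})$. The upper bound holds for every SMT solver. The lower bound holds for every randomized rule that builds SRMs of this size from counterexamples alone. For identically distributed episodes, keeping the correctly predicted episodes lowers the count to $O(nd\log^2T)$. Larger hypotheses of any fixed size still need polynomially many counterexamples.

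## 1 Introduction

Many tasks in Reinforcement Learning (RL) reward a sequence of events rather than a single step. Reward Machines [2] describe such tasks by automata over labels, and JIRP [3] infers the automaton during training. The Symbolic Reward Machines (SRMs) of Krug and Neider [1] read observations in $\mathbb R^d$ directly. Their algorithm LSRM-FT learns both the automaton and the numerical bounds in its guards. Whenever an episode contradicts the hypothesis, it stores this counterexample, asks an SMT solver for a smallest SRM that fits all stored episodes, and discards its Q-tables. Krug and Neider establish convergence in the limit, assuming that every state-sequence is observed infinitely often.

However, this guarantee does not bound the number of restarts. One might expect a logarithmic number, as in binary search. One might also hope that a better choice among the consistent SRMs, for example one with maximal margins, would improve the algorithm.

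We show that both hopes fail in the worst case. Let the true SRM have $n$ states and $f$ box templates per state, and let $M_T$ count the counterexamples among $T$ episodes of length at most $H$.

1. If all episode distributions are at most $\kappa$ times a fixed distribution, then LSRM-FT has $\mathbb E M_T=O\big(\sqrt{\kappa\,nfd\,T\log(\kappa nfdHT)}\big)$ with every solver (Theorem 1). This covers continuous environments.
2. For fixed $f\ge3$, $n\ge8$, and $H\ge 11n(d+f)$, every learner that builds SRMs of this size from counterexamples alone has $\mathbb E M_T=\Omega(\min\{T,\sqrt{nd\,T\log T}\})$ in some environment with $\kappa=1$ (Theorem 2). For $T\ge H$ and constant $\kappa$, the two bounds match, including the logarithm.
3. If the hypotheses have arbitrarily many states, but their guards cut the real line into at most $2k$ intervals, then a two-state SRM with episodes of length $2k+2$ still forces $\Omega(T^{1/(k+1)})$ counterexamples (Theorem 3).

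The second result is the main one. It gives $\Omega(\sqrt{T\log T})$ already for eight states, one-dimensional observations, and episodes of constant length. The hard environments are finite, and they depend on $T$ and on the learner. Our bounds count counterexamples, not lost reward.

There is related work on learning from counterexamples. Angluin [4] observed that learning singletons is slow if hypotheses must be singletons, and this idea underlies our lower bounds. With random counterexamples, Angluin and Dohrn [5] and Braverman et al. [6] learn finite classes with logarithmically many queries. However, their learning rules are chosen for a given counterexample distribution, whereas LSRM-FT does not know the environment. Głuch and Urbanke [7] reach error $\varepsilon$ with $\mathrm{polylog}(1/\varepsilon)$ counterexamples under an unknown distribution, using votes of growing size as hypotheses. The lower bounds for symbolic automata in [10, 11] concern exact learning from a teacher.

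The closest bounds are due to Block, Rakhlin, and Shetty [8]. They show that empirical risk minimization on all past data makes $\tilde O(\kappa\sqrt{vT})$ mistakes for VC dimension $v$, and that it can make $\Omega(\sqrt{vT})$ mistakes if the distribution changes over time. Our upper bound adapts the decoupling argument of [8, 9] to a learner that keeps only its mistakes. Our lower bound needs no change of distribution and applies to all such learners with hypotheses in the class.

Furthermore, we borrow two devices. Boxes defined by digit prefixes were used by Pach and Tardos [12] to obtain logarithmic factors for $\varepsilon$-nets, and our calibration word is a checking sequence in the sense of Hennie [13]. The main new step is Lemma 2, which hides a point among such boxes from an adaptive search.

## 2 Preliminaries

In this section, we fix the hypothesis class and the learning model. A *box template* is a box $\prod_{c=1}^d[l_c,u_c)$ or its complement.

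**Definition 1 (Box SRM).** The class $\mathcal C(n,f,d)$ consists of the following SRMs with at most $n$ states. Each state has $f$ box templates $\psi_1,\dots,\psi_f$. Its $i$-th guard is $\psi_i\wedge\bigwedge_{j\ne i}\neg\psi_j$ and carries a successor state and a reward. An input that fulfills no guard takes a *completion loop*, which is a self-loop with reward $0$.

We identify an episode with its word $\tau=s_1\dots s_h$ of observations, where $h\le H$. An SRM $C$ maps $\tau$ to a reward-sequence $C(\tau)$. An environment is *realizable* if its rewards come from some $C^*\in\mathcal C(n,f,d)$ that takes no completion loop on any attainable episode.

Let $C_t$ be the hypothesis in episode $t$, and let $E_t=\{\tau: C_t(\tau)\ne C^*(\tau)\}$. The episode $\tau_t$ is a *counterexample* if $\tau_t\in E_t$. We write $M_T$ for the number of counterexamples with $t\le T$.

**Definition 2 (Counterexample learner).** A counterexample learner chooses $C_t$ as a function of $t$, its own randomness, and the earlier counterexamples together with their rewards and episode numbers.

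We take LSRM-FT as in Algorithm 2 of [1], with $f$ as a hyperparameter. It is a counterexample learner for every solver. In a realizable environment, $C^*$ satisfies its constraints. Hence, each $C_t$ lies in $\mathcal C(n,f,d)$ and is correct on all earlier counterexamples.

**Definition 3 (Coverage).** Let $P_t$ be the distribution of $\tau_t$ given the past. A run has coverage $\kappa$ if there is a fixed distribution $\mu$ with $P_t\le\kappa\mu$ for all $t$.

With action set $A$, coverage $|A|^H$ always holds, where $\mu$ comes from uniformly random actions. An environment with a single action has coverage $1$.

## 3 An Upper Bound for LSRM-FT

We first give a rate for LSRM-FT. Let
$$N=\big((4\kappa nfdHT+1)^{2d}\cdot 2n(nf+2)\big)^{nf}.$$

**Theorem 1 (LSRM-FT counterexample bound).** In a realizable environment with coverage $\kappa$, LSRM-FT with any solver satisfies
$$\mathbb E M_T\le\sqrt{\kappa T(2\ln N+3)}.$$

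*Proof.* First, we sort the hypotheses into finitely many types. Let $\eta=1/(2\kappa nfdT)$. For each coordinate $c$, the expected number of observations under $\mu$ whose $c$-th coordinate lies in a given set is a measure on $\mathbb R$ of mass at most $H$. Its quantiles split $\mathbb R$ into at most $2H/\eta+1$ pieces, each a single point or an open interval of mass at most $\eta$.

The *type* of an SRM records, for each template, the pieces that contain its bounds, its sign, and its successor. It also records which of the at most $nf+1$ rewards of $C^*$ its reward equals, if any. There are at most $N$ types.

For a type $\sigma$, let $Z_\sigma$ be the set of words in which some coordinate of some observation lies in an open piece that $\sigma$ records for this coordinate. Then $\mu(Z_\sigma)\le 2nfd\eta=1/(\kappa T)$. Outside $Z_\sigma$, all SRMs of type $\sigma$ err on the same set, which we call $F_\sigma$.

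Second, we show that the current error set has little overlap with the earlier ones. Let $\Lambda_t(F)=\sum_{s\le t}P_s(F\cap E_s)$. Since $e^p(1-p)\le1$, the process
$$Y_t(F)=e^{\Lambda_t(F)}\prod_{s\le t}\mathbf 1[\tau_s\notin F\cap E_s]$$
has mean at most $1$ for every fixed $F$. If $C_t$ has type $\sigma$, no earlier counterexample lies in $F_\sigma$. Thus, $e^{\Lambda_{t-1}(F_\sigma)}\le\sum_{\sigma'}Y_{t-1}(F_{\sigma'})$. Jensen's inequality and $\Lambda_{t-1}(Z_\sigma)\le1$ give
$$\mathbb E\,\Lambda_{t-1}(E_t)\le\ln N+1.\tag{1}$$

Finally, let $g_t=\mathbf 1_{E_t}\,dP_t/d(\kappa\mu)\in[0,1]$ and $G_t=g_1+\dots+g_t$. Then
$$\kappa\int G_T^2\,d\mu=\sum_t\kappa\int(2g_tG_{t-1}+g_t^2)\,d\mu\le\sum_t\big(2\Lambda_{t-1}(E_t)+1\big).$$
By Cauchy–Schwarz, $\mathbb E M_T=\kappa\,\mathbb E\int G_T\,d\mu\le\kappa\big(\mathbb E\int G_T^2\,d\mu\big)^{1/2}$. Inserting (1) finishes the proof. ∎

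For comparison, the same computation gives the classical bound for learners that keep everything [14].

**Proposition 1 (Keeping all episodes).** In a realizable environment with coverage $1$, let each $C_t\in\mathcal C(n,f,d)$ be correct on all earlier episodes. Then $\mathbb E M_T\le1+(\ln N+1)(\ln T+1)$.

*Proof.* Replace $F\cap E_s$ by $F$ in the proof of (1). This yields $(t-1)\,\mathbb E\mu(E_t)\le\ln N+1$. Now sum over $t$. ∎

## 4 A Lower Bound for Every Solver

The basic idea is to treat three bounds of the true SRM as a hidden point. An episode presents a box, and one reward tells whether the point lies inside. The environment presents only boxes that miss the point. A hypothesis must commit to some point, and it errs whenever a box around that point appears.

### 4.1 Word Sources

A *word source* is a finitely supported distribution on nonempty words over $\mathbb Z^d$, together with a box SRM $C^*$ that has integer bounds and takes no completion loop on these words. Episodes are drawn independently. The observations of a word source need not be Markovian, so we first convert it into an MDP.

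We say that an SRM has $F$ *breakpoints* if there are $F$ reals such that no guard changes its value when the first input coordinate moves within an interval that avoids them. Members of $\mathcal C(n,f,d)$ have $2nf$ breakpoints.

**Lemma 1 (From words to MDPs).** Let $\mathcal H$ be a class of SRMs with $F\ge1$ breakpoints that is closed under translations of the input. For every counterexample learner $L$ with hypotheses in $\mathcal H$, there is another such learner $L'$ with the following property. Every word source has an associated finite, realizable, single-action MDP with the same $C^*$ and episode lengths, in which $\mathbb E M_T(L)$ is at least the value of $\mathbb E M_T(L')-1$ on the source.

*Proof.* Fix an injection $\iota$ from all pairs (word, position) into $[0,1)$, and let $R=FT^2$. In its first step, the MDP draws a word $w$ from the source and a uniform $\rho\in\{0,\dots,R-1\}$. It then visits the states
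$$w_i+\frac{\rho+\iota(w,i)}{R}\,e_1,\qquad i=1,\dots,|w|,$$
and terminates. Each state determines $\rho$, $w$, and $i$, so this process is Markovian. The SRM $C^*$ ignores the fractional parts.

The learner $L'$ draws $\rho$ itself and proposes the hypothesis of $L$ with its inputs shifted by $\rho e_1/R$. When it receives a counterexample, it adds the fractional parts and passes the result to $L$. The two hypotheses produce the same rewards unless some breakpoint has its fractional part in $[\rho/R,(\rho+1)/R)$. This has probability at most $F/R$ per episode. Hence, the two runs differ with probability at most $1/T$. ∎

### 4.2 Hiding a Point

Fix a positive integer $\lambda$. For a large integer $\Delta$, let
$$b=2^\Delta,\qquad r=\lambda\Delta,\qquad \ell=\lfloor\Delta^2/64\rfloor+1,\qquad K=\binom{r+2}{2}.$$
Let $V\le b^{4r}$ be a positive multiple of $b^r$, and let $X=\{1,\dots,V\}^3$.

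A *shape* is a vector $a\in\{0,\dots,r\}^3$ with $a_1+a_2+a_3\ge r$. Its *level* is $a_1+a_2+a_3-r$. The *cells* of shape $a$ are the boxes of the grid partition of $X$ with side lengths $b^{r-a_1}$, $Vb^{-a_2}$, and $Vb^{-a_3}$. Raising one entry of $a$ splits each cell into $b$ equal cells.

A *tile* is a cell of level $0$. There are $K$ tile shapes with $V$ tiles each, so every point lies in $K$ tiles.

We choose a uniform point $\theta\in X$ and an independent fair bit $\omega(B)$ for each tile $B$. We set
$$y(B)=\omega(B)\cdot\mathbf 1[\theta\notin B].$$
To *inspect* a tile means to read $y(B)$. A *hit* is the first inspection of a tile that contains $\theta$. Inspecting $P$ tiles blindly yields $P/V$ hits on average. The next lemma shows that adaptivity gains little on the way to $\ell=\Theta(\log V)$ hits.

**Lemma 2 (Hidden point).** Let $\Delta$ be large enough in terms of $\lambda$. Consider an adaptive procedure whose randomness is independent of $(\omega,\theta)$ and which inspects at most $P$ distinct tiles. It obtains at least $\ell$ hits with probability at most $3P/(V\ell)$.

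*Proof.* We first analyze the *null model*, in which $y=\omega$. Let $B_1,B_2,\dots$ be the distinct inspected tiles, and let $\deg_t(x)$ count the tiles among $B_1,\dots,B_t$ that contain $x$. Let $\pi(B)=2$ if $y(B)=0$, and $\pi(B)=0$ otherwise. For a cell $Q$, define
$$W_t(Q)=\frac1{|Q|}\sum_{x\in Q}\mathbf 1[\deg_t(x)<\ell]\prod_{i\le t:\ x\in B_i,\ Q\not\subseteq B_i}\pi(B_i).$$
We have $W_0(Q)=1$, and every summand is at most $2^\ell$. Let $\beta_s=2b^{s/4}$. We claim that, with probability at least $1-2^{-\ell}$ in the null model,
$$W_t(Q)\le\beta_s\quad\text{for all }t,\text{ all }s,\text{ and all cells }Q\text{ of level }s.\tag{2}$$

Suppose that (2) holds up to time $t$. Let $Q$ have shape $a$ and level $s$, and let $B=B_{t+1}$. If $B$ contains $Q$ or misses $Q$, then $W(Q)$ does not increase. Otherwise, $Q'=Q\cap B$ is a cell of some level $s+j$ with $j\ge1$, and $|Q'|=b^{-j}|Q|$. In this case,
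$$W_{t+1}(Q)\le W_t(Q)+\xi A,$$
where $\xi=\pi(B)-1$ is a fresh uniform sign and $A$ is the contribution of the points of $Q'$ to $W_t(Q)$.

We bound $A$ in two cases.

* Let $s+j\ge\Delta/16$. Then $A\le b^{-j}2^\ell\le b^{-j}\beta_{s+j}$.
* Let $s+j<\Delta/16$. Raise $a$ to the shape of $Q'$ in $j$ unit steps. Each step puts at most $s+j+1$ new tile shapes below the current shape. Indeed, a new tile shape agrees with it in the raised entry, and its deficits in the other two entries sum to the current level. Hence, at most $j(s+j+1)\le j\Delta/8$ tiles contain $Q'$ but not $Q$. Each contributes a factor of at most $2$, so $A\le b^{-j}b^{j/8}W_t(Q')\le b^{-7j/8}\beta_{s+j}$.

In both cases, $A\le\beta_s b^{-5j/8}$. The number $j$ depends only on the shapes of $Q$ and $B$, and exactly $b^j$ tiles of the shape of $B$ meet $Q$. Up to the first violation of (2), we therefore have
$$\sum A^2\le K\beta_s^2\max_{j\ge1}b^{\,j-5j/4}=K\beta_s^2b^{-1/4}.$$

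If the first violation occurs at $Q$, the martingale $\sum\xi A$ has exceeded $\beta_s-1\ge\beta_s/2$. The process $\exp(\zeta\sum\xi A-\zeta^2\sum A^2/2)$ is a supermartingale for every $\zeta$. By the maximal inequality with the optimal $\zeta$, this event has probability at most $\exp(-b^{1/4}/(8K))$. There are at most $(r+1)^3V^3=2^{O(\Delta^2)}$ cells, while $b^{1/4}/K$ grows exponentially in $\Delta$. A union bound proves the claim.

We now return to the model with the hidden point. Given $\theta=x$, the likelihood of the first $t$ answers, relative to the null model, is $\prod_{i\le t:\,x\in B_i}\pi(B_i)$. No other tile contains $B_{t+1}$, and $|B_{t+1}|=|X|/V$. Consequently,
$$\Pr[\theta\in B_{t+1},\ \deg_t(\theta)<\ell]=\frac{\mathbb E_{\rm null}\,W_t(B_{t+1})}{V}\le\frac{\beta_0+2^{-\ell}2^\ell}{V}=\frac3V.$$
Runs that have already stopped contribute zero here. Summing over $t<P$ gives $\mathbb E\min\{\text{hits},\ell\}\le3P/V$, and Markov's inequality finishes the proof. ∎

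### 4.3 The Environment

Let $f\ge3$ and $n\ge8$. The letters are the points $ve_c$ with $v\in\{0,\dots,V\}$ and $c\le d$, and the reset letters $\#_m=-me_1$ with $1\le m\le f-2$. We write $\mathsf o$ for the origin, $\mathsf i$ for $Ve_1$, and $\#$ for $\#_1$.

#### The SRM

Each state $q$ has a vector $\theta^q\in\{1,\dots,V\}^d$ and the following templates:

* *low*, the box $\prod_c[0,\theta^q_c)$;
* *high*, the complement of $[-f,\theta_1^q)\times\prod_{c>1}[0,\theta^q_c)$; and
* for each $m$, the box $[-m,-m+1)\times[0,1)^{d-1}$, which contains $\#_m$.

Every letter fulfills exactly one template. The letter $ve_c$ is low if $v<\theta_c^q$ and high otherwise. In particular, $\mathsf o$ is always low and $\mathsf i$ is always high.

The SRM $C^*$ consists of $\lfloor n/8\rfloor$ gadgets. Each has the states $p_1,h_1,p_2,h_2,p_3,h_3,p_4,z$ and the following transitions.

| State | low | high |
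|---|---|---|
| $p_j$, $j\le3$ | $p_j$ | $h_j$ |
| $h_j$, $j\le 3$ | $z$ | $p_{j+1}$ |
| $p_4$ | $p_4$ | $p_1$ of the next gadget, cyclically |
| $z$ | $z$ | $z$ |

All these transitions have reward $1$. The letter $\#_m$ leads from $q$ to $p_1$ of the same gadget with a reward $\mathrm{id}(q,m)\ge2$. These rewards are pairwise distinct. The remaining $n\bmod8$ states form an initial chain. They have rewards of the same kind, and every guard advances the chain towards the first $p_1$.

A *slot* is a pair of a gadget and a coordinate $c$. Its hidden point is $(\theta_c^{p_1},\theta_c^{p_2},\theta_c^{p_3})\in X$. All other states use $\theta^q=(1,\dots,1)$.

#### The Episodes

The *test* of a tile $B=\prod_{j=1}^3(v_j,w_j]$ in coordinate $c$ consists of the three blocks
$$(v_je_c)\ \ \mathsf o\ \ (w_je_c)\ \ \mathsf i\ \ \mathsf o\qquad(j=1,2,3),$$
followed by $\#$. Block $j$ leads from $p_j$ to $p_{j+1}$ if $v_j<\theta_c^{p_j}\le w_j$, and to $z$ otherwise. Thus, a test started in $p_1$ yields fifteen rewards $1$. Its last reward is $\mathrm{id}(p_4,1)$ if $B$ contains the hidden point, and $\mathrm{id}(z,1)$ if it does not. The *blank* is the word $\#^{16}$.

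The words $\mathsf i^0,\dots,\mathsf i^6$ and $\mathsf{io}$ lead from $p_1$ to the eight states of a gadget. Let $\alpha_q$ be the one that leads to $q$. The *calibration* of a gadget concatenates the words $\alpha_q\,x\,\#\#$ for all its states $q$ and all
$$x\in\{\mathsf o,Ve_1,\dots,Ve_d,\#_1,\dots,\#_{f-2}\},$$
omitting the pairs $(p_4,Ve_c)$.

An *episode word* starts with $\#^{\,n\bmod 8}$. For each gadget, it continues with $\#$, the calibration, a test or a blank for each of the $d$ slots, and $\mathsf i^7$. One gadget takes at most $72(d+f-1)+16d+8$ letters, so the total length is at most $11n(d+f)$.

The *standard rewards* of an episode word are those that arise when every test ends in $z$. They do not depend on the hidden points.

#### The Hypotheses

We call $C\in\mathcal C(n,f,d)$ *calibrated* if it produces the standard rewards on at least one episode word.

**Lemma 3 (Error sets).** There is a positive integer $\gamma$, depending only on $f$, such that each $C\in\mathcal C(n,f,d)$ and each slot $i$ have a set $\mathcal E_i(C)$ of tiles with these properties:

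1. If $C$ is not calibrated, $\mathcal E_i(C)$ is the set of all tiles. If $C$ is calibrated, it deviates from the standard rewards on an episode word if and only if some slot $i$ holds the test of a tile in $\mathcal E_i(C)$.
2. $|\mathcal E_i(C)|\ge K$.
3. For each $i$, at most $V^\gamma$ different sets $\mathcal E_i(C)$ occur.

*Proof.* Let $C$ be calibrated, and consider a word that witnesses this. On this word, the letter $\#$ receives $n$ different rewards. Hence, $C$ has exactly $n$ states, and we can name them such that $q$ outputs $\mathrm{id}(q,1)$ on $\#$. Every $\#$ then reveals the current state.

The factors $\alpha_q\#\#\#$ show that $\#$ leads from each state of a gadget to its $p_1$. Consequently, every factor $\alpha_qx\#\#$ starts in $p_1$, and $\alpha_q$ leads to $q$. It follows that $C$ and $C^*$ have the same successor and reward on every pair $(q,x)$ of the calibration.

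Let $\mathcal E_i(C)$ contain the tiles whose test, started in $p_1$, does not produce the standard rewards. A blank or a test with standard rewards returns $C$ to $p_1$. Outside the slots, all episode words agree with the witness. Property 1 follows by induction along the word.

For Property 2, let $c$ be the coordinate of the slot, and consider a state $p_j$ of $C$ with $j\le3$. The $f$ letters $\mathsf o,Ve_c,\#_1,\dots,\#_{f-2}$ have different pairs of successor and nonzero reward. They therefore fulfill $f$ different guards, which are all the guards of $p_j$. Let $\psi$ be the template of the guard fulfilled by $\mathsf o$. It fails at $Ve_c$. Along the $c$-th axis, $\psi$ is an interval or the complement of one. So there is $\hat\theta_j\in\{1,\dots,V\}$ such that $\psi$ holds at the letter $ve_c$ exactly for $v<\hat\theta_j$.

Now run the test of a tile that contains $\hat\theta=(\hat\theta_1,\hat\theta_2,\hat\theta_3)$, and suppose that the first fifteen rewards are $1$. The state $p_j$ has only two guards with reward $1$. Since $\psi$ holds at $v_je_c$ and fails at $w_je_c$, the first letter keeps $C$ in $p_j$ and the second moves it to $h_j$. Thus, $C$ reaches $p_4$, and its last reward is not standard. All $K$ tiles that contain $\hat\theta$ therefore lie in $\mathcal E_i(C)$.

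For Property 3, unfold $C$ from $p_1$ for sixteen steps. The resulting tree has at most $(f+1)^{16}$ inner nodes. The set $\mathcal E_i(C)$ is determined by two pieces of data for each template at each node. The first is its truth values on the letters $ve_c$, $\mathsf i$, and $\#$. The second is whether its reward is $1$, $\mathrm{id}(z,1)$, or neither. This leaves at most $(24(V+2)^2)^{f(f+1)^{16}}$ sets, and the uncalibrated SRMs add one. ∎

### 4.4 The Number of Counterexamples

**Theorem 2 (Lower bound for counterexample learners).** For every $f\ge3$, there are $c_f>0$ and $T_f$ such that the following holds for all $n\ge8$, $d\ge1$, and $T\ge T_f$. For every counterexample learner with hypotheses in $\mathcal C(n,f,d)$, there is a finite, realizable, single-action MDP with episodes of length at most $11n(d+f)$ in which
$$\mathbb E M_T\ge c_f\min\{T,\sqrt{nd\,T\log T}\}.$$

*Proof.* By Lemma 1, it suffices to prove the bound on average over a random word source.

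*Parameters.* Let $\lambda=64\gamma$, and let $\Delta$ be maximal with $b^r=2^{\lambda\Delta^2}\le T^{1/3}$. Then $\ell=\Theta(\log T)$. Set
$$D=\min\Big\{d\lfloor n/8\rfloor,\ \Big\lfloor\frac{T}{2^{14}\ell}\Big\rfloor\Big\},\qquad V_0=\sqrt{TD/\ell}.$$
Let $V$ be the least multiple of $b^r$ with $V\ge V_0$. For large $T$, we have $V_0\ge b^r$, and
$$\max\{D,8000\}\le V\le2V_0,\qquad V\ell\le T/64,\qquad V\le T\le b^{4r}.\tag{3}$$
We show that $\mathbb E M_T\ge\sqrt{TD\ell}/1000$, which implies the theorem. This is immediate if $\mathbb E M_T>V\ell/1000$. So we assume that
$$\mathbb E M_T\le V\ell/1000.\tag{4}$$

*The source.* We use $D$ slots and leave the others blank, with arbitrary hidden points. Each used slot $i$ receives an independent copy $(\theta_i,\omega_i,y_i)$ of the data from Section 4.2, where $\theta_i$ is its hidden point. In episode $t$, each used slot draws an independent uniform tile $B_{t,i}$. It holds the test of this tile if $y_i(B_{t,i})=1$, and the blank otherwise. No tested tile contains its hidden point, so $C^*$ always produces the standard rewards.

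Write $\mathcal E_{t,i}=\mathcal E_i(C_t)$. We say that slot $i$ inspects $B_{t,i}$ if $B_{t,i}\in\mathcal E_{t,i}$ or if episode $t$ is a counterexample. Suppose that we know the randomness of the learner, all drawn tiles, and the data of the other slots. By Lemma 3, the inspected values of $y_i$ then determine which episodes are counterexamples and what they contain. Hence, the inspections of slot $i$ form a procedure in the sense of Lemma 2.

*Live slots.* We call $\omega_i$ *balanced* if it equals $1$ on at least a quarter of every set $\mathcal E_i(C)$. By Lemma 3 and Hoeffding's inequality, this fails with probability at most
$$V^\gamma e^{-K/8}\le(2/e)^{r^2/16}\le0.1.$$
Slot $i$ is *live* in episode $t$ if $\omega_i$ is balanced and the slot has had fewer than $\ell$ hits before this episode.

Let $U_{t,i}$ consist of the tiles $B\in\mathcal E_{t,i}$ with $\omega_i(B)=1$, except those that have already been hits. Since $\ell-1\le K/8$, a live slot satisfies
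$$|U_{t,i}|\ge|\mathcal E_{t,i}|/8\ge K/8.\tag{5}$$
If $B_{t,i}\in U_{t,i}$, then slot $i$ gets a hit or episode $t$ is a counterexample. Indeed, either the tile contains $\theta_i$, or it is tested and $C_t$ errs. A slot gets at most $\ell$ hits while it is live.

In the following, we use that the tiles $B_{t,i}$ are independent and uniform given the past and the data of all slots.

*Most slots stay live.* By (5), the expected number of episodes in which slot $i$ is live and $B_{t,i}\in\mathcal E_{t,i}$ is at most $8(\mathbb E M_T+\ell)$. Let $I_i$ count the inspections of slot $i$ while it is live. By (3) and (4),
$$\mathbb E I_i\le9\,\mathbb E M_T+8\ell\le V\ell/100.$$
Let $P=\lfloor V\ell/12\rfloor$. If slot $i$ is not live in some episode $t\le T$, then one of three events occurs:

* $\omega_i$ is not balanced, which has probability at most $0.1$;
* $I_i>P$, which has probability at most $0.12$ by Markov's inequality; or
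* the first $P$ distinct inspected tiles yield $\ell$ hits, which has probability at most $0.25$ by Lemma 2.

Thus, the number $L_t$ of live slots satisfies $\mathbb E L_t\ge D/2$ for all $t\le T$.

*Live slots cause counterexamples.* There are $KV$ tiles. By (5), each live slot has $B_{t,i}\in U_{t,i}$ with probability at least $1/(8V)$. Since $L_t\le D\le V$, this happens for some live slot with probability at least
$$1-\Big(1-\frac1{8V}\Big)^{L_t}\ge\frac{L_t}{16V}.$$
The expected number of such episodes is therefore at least $TD/(32V)$. All but at most $D\ell$ of them are counterexamples. By (3),
$$\mathbb E M_T\ge\frac{TD}{32V}-D\ell\ge\frac{TD}{64V}\ge\frac{\sqrt{TD\ell}}{128}.\qquad∎$$

**Corollary 1 (Exact rate of LSRM-FT).** Fix $f\ge3$ and $\kappa\ge1$. Let $n\ge8$, $T\ge T_f$, and $T\ge H\ge11n(d+f)$. For every solver, the worst-case value of $\mathbb E M_T$ for LSRM-FT, over realizable environments and runs with coverage $\kappa$, is
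$$\Theta\big(\min\{T,\sqrt{nd\,T\log T}\}\big).$$
No counterexample learner with hypotheses in $\mathcal C(n,f,d)$ improves on this by more than a constant factor.

*Proof.* Under these assumptions, $\ln N=O(nd\log T)$. Combine Theorems 1 and 2 with $M_T\le T$. ∎

In the same hard environments, Proposition 1 gives $O(nd\log^2T)$ counterexamples. The square root is therefore caused by discarding the correctly predicted episodes.

## 5 Larger Hypotheses

Theorem 2 uses that the hypothesis is no larger than the true SRM. We now allow more states and arbitrary formulas. For $d=1$, let $\mathcal H_k$ contain all SRMs for which $\mathbb R$ splits into at most $2k$ intervals on which every guard is constant. The number of states is unrestricted. In particular, $\mathcal C(n',f',1)\subseteq\mathcal H_{n'f'+1}$.

**Theorem 3 (Lower bound for larger hypotheses).** Let $k,T\ge1$. For every counterexample learner with hypotheses in $\mathcal H_k$, there is a finite single-action MDP, realizable in $\mathcal C(2,3,1)$ and with episodes of length at most $2k+2$, in which
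$$\mathbb E M_T\ge\frac{T^{1/(k+1)}}{24}-2.$$

*Proof.* Let $m=\lfloor T^{1/(k+1)}/6\rfloor$, and assume that $m\ge1$, since the claim is trivial otherwise. Let $V=2km$, and choose $\theta\in\{1,\dots,V\}$ uniformly.

The true SRM has the states *even*, which is initial, and *odd*. Both use the templates of Section 4.3 with bound $\theta$. A low letter keeps the state and a high letter switches it, each with reward $1$. The letter $\#$ keeps the state and has reward $2$ in *even* and $3$ in *odd*.

For $S\subseteq\{1,\dots,V\}$, let $u(S)$ list the pairs $g-1,\,g$ for $g\in S$ in increasing order. We use words of two types:
$$\#\,u(S)\,\#\ \text{ with }|S|=k,\qquad\qquad \#\,0\,u(S)\,V\,\#\ \text{ with }|S|=k-1.$$
The pair $g-1,\,g$ switches the state exactly if $g=\theta$. So, if $\theta\notin S$, the rewards are $2,1,\dots,1$, followed by $2$ for the first type and $3$ for the second. We call these the standard rewards. The source draws the type and then $S$ uniformly. If $\theta\in S$, it emits only the first letter $\#$.

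Consider a reference run in which every drawn word is presented in full with its standard rewards. We extend the learner arbitrarily within $\mathcal H_k$ to histories that no SRM produces. This run is independent of $\theta$.

A hypothesis in $\mathcal H_k$ separates $g-1$ from $g$ for at most $2k-1$ values $g\in\{1,\dots,V\}$. Extend these values to $g_1<\dots<g_{2k-1}$, and set $g_0=0$ and $g_{2k}=V+1$. Take the word of the first type for $\{g_1,g_3,\dots,g_{2k-1}\}$ and the word of the second type for $\{g_2,g_4,\dots,g_{2k-2}\}$. In both, the $j$-th inner letter lies in $[g_{j-1},g_j-1]$. The hypothesis cannot tell these words apart, so it errs on at least one.

Hence, given the past, each reference episode is a counterexample with probability at least
$$p=\frac1{2\binom Vk}\ge\frac1{2(6m)^k}.$$
The number of counterexamples dominates a binomial variable with mean $Tp\ge3m$. By Cantelli's inequality, it reaches $m$ with probability at least $1/2$.

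The sets $S$ of the first $m$ reference counterexamples have at most $km=V/2$ elements in total. So $\theta$ avoids them with conditional probability at least $1/2$. In that case, the true run has the same first $m$ counterexamples. Up to that point, the source shortens only words on which the hypothesis is correct, and the hypothesis is then also correct on their first letter. Thus, $\mathbb E M_T\ge m/4$ for some $\theta$, and Lemma 1 finishes the proof. ∎

In particular, a worst-case guarantee of $\mathrm{polylog}(T)$ counterexamples for all these environments requires hypotheses with $\Omega(\log T/\log\log T)$ numerical bounds, although the true SRM has only two states.

## 6 Conclusion

We have shown that the convergence of LSRM-FT can be given a rate of $\sqrt{nd\,T\log T}$ counterexamples, and that under the assumptions of Corollary 1 no solver achieves a better one. Hypotheses of any fixed larger size leave the count polynomial in $T$. For identically distributed episodes, requiring consistency with all past episodes makes it polylogarithmic. Our results do not settle the case $f=2$, the optimal dependence on $f$ and $\kappa$, or whether the exponent in Theorem 3 can be attained.
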